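# LINEAR CONIC PROGRAMMING: STRONG DUALS WITH POLYNOMIAL MULTIPLIERS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every linear conic problem has a strong dual whose Lagrange multiplier is a polynomial in one indeterminate, but the degree may grow with the dimension of the cone. Kostyukova and Tchemisova proved that, for the copositive cone, a chain of multipliers of degree one is enough. For every $k\ge1$, we characterize the finite-dimensional closed convex cones for which finitely many multipliers of degree at most $k$ certify the optimal value of every consistent problem with finite value. It follows that degree one suffices for the matrices copositive on a proper cone exactly when that cone is polyhedral, and that no fixed degree suffices for all completely positive cones. Nevertheless, every problem over a pointed closed convex cone has an explicit lifted formulation for which the dual of degree one is strong. Finally, we give completely positive descriptions of polynomial size for all facial reduction cones of the copositive cone.

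**Keywords.** Conic optimization; Copositive programming; Facial reduction; Nice cone; Polynomial multiplier; Strong duality.

**2020 Mathematics Subject Classification.** 90C25, 90C46, 52A20.

## 1. Introduction

Without a constraint qualification, the Lagrange dual of a conic problem may have the wrong optimal value or fail to attain it. A dual that satisfies weak duality and attains the primal value whenever this value is finite is called *strong*. Borwein and Wolkowicz [2] obtained strong duals by facial reduction. Explicit ones were found for semidefinite problems by Ramana [3] and by Klep and Schweighofer [4], and recently for second-order cone problems by Hu [5]. Pataki [6] extended Ramana's construction to all *nice* cones.

Another approach replaces the Lagrange multiplier by a polynomial in an indeterminate $\theta$, ordered by its behaviour at infinity [7, 8, 9]. For conic problems, the coefficient sequences of such multipliers form the *facial reduction cones* of Liu and Pataki [10], which yield a strong dual for every closed convex cone. The cost of this generality is the degree: a multiplier of degree $k$ is defined by a recursion of depth $k$ through the faces of the cone.

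Kostyukova and Tchemisova [1], building on [11, 12], showed that this recursion can be avoided in copositive programming. Their strong dual (**DP**) links multipliers of degree one by linear equations. This does not follow from [6], because the copositive cone is not nice. They proposed their duals as templates for other problems, and pointed out that the facial reduction cones of the copositive cone have no explicit description.

This raises the question of which cones admit multipliers of a prescribed degree. For degree zero, a theorem of Mirkil [13] shows that they are the polyhedral cones. For positive degree, we know only of sufficient conditions. We prove the following.

1. **A characterization for every degree** (Theorems 3.3 and 4.1). Multipliers of degree $k$ suffice for a closed convex cone exactly when its faces satisfy two geometric conditions. For $k=1$, the cone must be polyhedral between each face and the smallest exposed face containing it, and it must be nice up to facet inequalities. If (**DP**) is not strong for all problems over a cone, no other finite use of multipliers of degree one succeeds on all of them.

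2. **The limits of the template** (Section 5). Degree one suffices for the matrices copositive on a proper cone $\mathcal C$ if and only if $\mathcal C$ is polyhedral. It suffices for completely positive matrices of order $p$ if and only if $p\le4$, and the required degree grows at least linearly in $p$.

3. **Degree one for every pointed cone, after lifting** (Theorem 6.1). A problem over a pointed closed convex cone $K\subset\mathbb R^N$ can be rewritten over a cone defined by $N$ copies of $K$ and one semidefinite constraint. For the rewritten problem, (**DP**) is strong.

4. **Explicit facial reduction cones** (Theorem 7.2). The facial reduction cone of order $k$ of the $p\times p$ copositive cone is a linear image of a linear section of a completely positive cone of order $O(kp^6)$. The descriptions in [14] depend on the minimal zeros of a given face, whereas ours is one conic system for all faces.

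Several ingredients are borrowed. Extreme rays of the duals of faces were used to study niceness in [15]. Faces exposed in several steps, and the corresponding iterated tangent cones, appear in [16, 17]. The lift in Section 6 is of Lovász–Schrijver type [18]. Storing linear equations in a semidefinite matrix goes back to [3, 4].

Section 2 contains preliminaries. Section 3 introduces the dual problems, and Section 4 characterizes the cones for which they are strong. Sections 5–7 prove results 2–4, and Section 8 concludes.

## 2. Notation and Preliminary Results

Throughout, $K$ is a closed convex cone in a finite-dimensional Euclidean space $\mathfrak X$. For a convex cone $C$, we write $C^*$ for its dual, $C^\perp$ for the orthogonal complement of its span, and $\operatorname{lin}C=C\cap(-C)$. If a sum of elements of $C$ lies in $\operatorname{lin}C$, then so does every summand.

Faces are nonempty, and each face $F$ satisfies $F=K\cap\operatorname{span}F$. The cone $K$ is *nice* if $F^*=K^*+F^\perp$ for all faces $F$. The copositive and completely positive cones of order $p$ are $\mathcal{COP}^p$ and $\mathcal{CP}^p$. The vectors $\mathbf e_i$ form the standard basis, and $\mathbf e$ is their sum.

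We use three known facts.

- **(K1)** Let $C$ be a closed convex cone and $L$ a subspace. If $L$ meets $\operatorname{ri}C$, or if $C$ is polyhedral, then $(C\cap L)^*=C^*+L^\perp$. If $L$ misses $\operatorname{ri}C$, then $C^*\cap L^\perp\not\subset C^\perp$ [19].
- **(K2)** A closed convex cone all of whose linear images are closed is polyhedral [13].
- **(K3)** Nice cones are facially exposed. Polyhedral cones, semidefinite cones and finite intersections of nice cones are nice [6, 15].

For a real polynomial $\pi(\theta)$, write $\pi\ge_{\rm lex}0$ if $\pi$ is zero or has positive leading coefficient. A *multiplier of degree $k$* is a polynomial $Z(\theta)=\theta^kZ_1+\dots+\theta Z_k+Z_{k+1}$ such that
$$\langle Z(\theta),D\rangle\ge_{\rm lex}0\quad\forall D\in K.$$
Leading coefficients may vanish. We identify $Z$ with $(Z_1,\dots,Z_{k+1})$. These sequences form the convex cone
$$\mathrm{FR}_{k+1}(K)=\{(Z_1,\dots,Z_{k+1}):\ Z_i\in(K\cap Z_1^\perp\cap\dots\cap Z_{i-1}^\perp)^*\ \ \forall i\}.$$

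For $U\in\mathrm{FR}_k(K)$, the set $\mathcal F(U)=K\cap U_1^\perp\cap\dots\cap U_k^\perp$ is a face, which we call *$k$-exposed*. The only $0$-exposed face is $K$. Note that $(U,W)\in\mathrm{FR}_{k+1}(K)$ means $W\in\mathcal F(U)^*$.

Since $\mathcal F(U+U')=\mathcal F(U)\cap\mathcal F(U')$, every subspace $M$ determines a smallest face
$$E_k(M)=\min\{\mathcal F(U):\ U\in\mathrm{FR}_k(K),\ U_1,\dots,U_k\in M\}.$$
This face shrinks when $M$ or $k$ grows. Padding with zeros gives
$$(Z_1,\dots,Z_i)\in\mathrm{FR}_i(K),\quad i\le k+1,\quad Z_1,\dots,Z_{i-1}\in M\quad\Longrightarrow\quad Z_i\in E_k(M)^*.\tag{2.1}$$
For a face $F$, put $F^{[k]}=E_k(F^\perp)$. This is the smallest $k$-exposed face containing $F$.

Consider the problem
$$\mathbf{P}:\qquad\min_{\mathbf x\in\mathbb R^n}\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad\mathcal A(\mathbf x):=A_0+\sum_{s=1}^nx_sA_s\in K,$$
and put $L=\operatorname{span}\{A_0,\dots,A_n\}$. We call (**P**) *bounded* if it is consistent and $val(\mathbf P)$ is finite. The value need not be attained.

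**Lemma 2.1.** *If (**P**) is bounded, there is $Y\in(K\cap L)^*$ with $\langle Y,A_s\rangle=c_s$ for $s=1,\dots,n$ and $-\langle Y,A_0\rangle=val(\mathbf P)$.*

*Proof.* Put $v=val(\mathbf P)$ and let $D=x_0A_0+\sum_{s=1}^nx_sA_s\in K$. We claim that $\mathbf c^\top\mathbf x-vx_0\ge0$. For $x_0>0$, this holds because $\mathbf x/x_0$ is feasible.

Let $x_0\le0$ and let $\mathbf x'$ be feasible. Then $D-x_0\mathcal A(\mathbf x')\in K$, so $\mathbf x-x_0\mathbf x'$ is a recession direction of the feasible set. Hence $\mathbf c^\top(\mathbf x-x_0\mathbf x')\ge0$, and the claim follows as $\mathbf c^\top\mathbf x'\to v$.

Applying the claim to $\pm(x_0,\mathbf x)$ when $D=0$ shows that $D\mapsto\mathbf c^\top\mathbf x-vx_0$ is a well-defined linear function on $L$. Let $Y$ represent it. □

## 3. Dual Formulations with Multipliers of Bounded Degree

Given $k,m_0\ge1$, consider the following problem in the variables $Y$, $U_m=(U_{m1},\dots,U_{mk})$ and $W_{mi}$, where $i=1,\dots,k$ and $W_{0i}=0$:
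$$\mathbf{DP}(k,m_0):\qquad\begin{aligned}\max\ &-\langle Y,A_0\rangle\\ \text{s.t. }&\langle Y,A_s\rangle=c_s,&&s=1,\dots,n,\\ &U_{mi}+W_{m-1,i}\in L^\perp,&&m=1,\dots,m_0,\\ &(U_m,W_{mi})\in\mathrm{FR}_{k+1}(K),&&m=1,\dots,m_0-1,\\ &(U_{m_0},Y)\in\mathrm{FR}_{k+1}(K).\end{aligned}$$
Problem $\mathbf{DP}(1,m_0)$ is the dual (**DP**) of [1], written for a general cone and with $Y$ in place of $U+W_{m_0}$. Problem $\mathbf{DP}(k,1)$ is the dual of [10], called (**FDP**) in [1].

**Lemma 3.1** (Weak duality). *Take a feasible solution of $\mathbf{DP}(k,m_0)$. Suppose that $\langle Z(\theta),\mathcal A(\mathbf x)\rangle\ge_{\rm lex}0$ for each multiplier $Z$ in its last two groups of constraints. Then $\mathbf c^\top\mathbf x\ge-\langle Y,A_0\rangle$. In particular, this holds for every feasible $\mathbf x$.*

*Proof.* Put $D=\mathcal A(\mathbf x)\in L$. Suppose that $\langle W_{m-1,i},D\rangle\ge0$ for all $i$, as is the case for $m=1$. Then $\langle U_{mi},D\rangle\le0$ for all $i$, and lexicographic nonnegativity forces these numbers to vanish. It then gives $\langle W_{mi},D\rangle\ge0$ if $m<m_0$, and $\langle Y,D\rangle\ge0$ if $m=m_0$. Finally, $\langle Y,D\rangle=\mathbf c^\top\mathbf x+\langle Y,A_0\rangle$. □

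For a subspace $L$ and fixed $k$, define
$$M_1=L^\perp,\qquad G_m=E_k(M_m)^*+L^\perp,\qquad M_{m+1}=\operatorname{lin}G_m.\tag{3.1}$$
By induction, the subspaces $M_m$ increase, $M_m\subset(K\cap L)^\perp$, and $G_m\subset(K\cap L)^*$. Once two consecutive subspaces agree, the sequence is constant. Hence it is constant for $m\ge1+\dim L-\dim(K\cap L)$. Its limits $M$ and $G=G(L)$ satisfy
$$G=E_k(M)^*+L^\perp,\qquad M=\operatorname{lin}G.\tag{3.2}$$

The cone $G$ contains every linear consequence of finitely many multipliers of degree $k$, however they are combined.

**Lemma 3.2.** *Let $Z^1,\dots,Z^q$ be multipliers of degree $k$. Suppose that $\langle Y,D\rangle\ge0$ for all $D\in L$ with $\langle Z^j(\theta),D\rangle\ge_{\rm lex}0$, $j=1,\dots,q$. Then $Y\in G(L)$.*

*Proof.* For each $Z^j$ having a coefficient outside $M$, let $B_j$ be the first such coefficient. By (2.1), $B_j\in G\setminus M$. Since $M^\perp\subset L$, the hypothesis shows that the system
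$$D\in M^\perp,\qquad\langle B_j,D\rangle>0\ \ \forall j,\qquad\langle Y,D\rangle<0$$
has no solution. By Gordan's theorem, $\sum_j\alpha_jB_j-\beta Y\in M$ for some nonnegative $\alpha_j,\beta$, not all zero. If $\beta=0$, some $B_j$ would lie in $\operatorname{lin}G=M$. Hence $\beta>0$ and $Y\in G$. □

**Theorem 3.3** (Strong duality). *For $k\ge1$, the following statements are equivalent.*

(a) *For every bounded problem over $K$, $\mathbf{DP}(k,n+1)$ attains the value $val(\mathbf P)$.*

(b) *For every bounded problem over $K$, some $\mathbf{DP}(k,m_0)$ attains this value.*

(c) *In every bounded problem over $K$, the conic constraint can be replaced, without changing the optimal value, by finitely many inequalities $\langle Z^j(\theta),\mathcal A(\mathbf x)\rangle\ge_{\rm lex}0$ with multipliers of degree $k$.*

(d) *$G(L)=(K\cap L)^*$ for every subspace $L$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 3.1.

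Assume (c) and let $Y\in(K\cap L)^*$. Take $A_0=0$, vectors $A_s$ spanning $L$, and $c_s=\langle Y,A_s\rangle$. This problem has value zero, so Lemma 3.2 gives $Y\in G(L)$. This proves (d).

Assume (d) and let (**P**) be bounded. The space $L$ is spanned by $A_1,\dots,A_n$ and one element of $K\cap L$, so $G(L)=G_{n+1}$. After adding an element of $L^\perp$, we may take the vector $Y$ of Lemma 2.1 in $E_k(M_{n+1})^*$.

Choose $U_m$ with entries in $M_m$ and $\mathcal F(U_m)=E_k(M_m)$. Then $U_{1i}\in L^\perp$. For $m\ge2$ we have $-U_{mi}\in G_{m-1}$, so $U_{mi}+W_{m-1,i}\in L^\perp$ for some $W_{m-1,i}\in\mathcal F(U_{m-1})^*$. This is a feasible solution of value $val(\mathbf P)$. □

When these statements hold, we say that *degree $k$ suffices for $K$*. By (c), every larger degree then suffices too. The property also passes to linear preimages $\Phi^{-1}(K)$, and thus to linear sections, because $\Phi^*$ maps multipliers of $K$ to multipliers of $\Phi^{-1}(K)$.

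A large enough degree always suffices, by the usual facial reduction argument [2, 10].

**Proposition 3.4.** *If $k\ge\max\{1,\dim K-2\}$, then $\mathbf{DP}(k,1)$ is a strong dual for every consistent problem over $K$.*

*Proof.* Start with $F=K$. While $\dim F\ge3$ and $L$ misses $\operatorname{ri}F$, replace $F$ by $F\cap Z^\perp$ with $Z\in(F^*\cap L^\perp)\setminus F^\perp$. This stops after at most $k$ steps, and then $(K\cap L)^*=F^*+L^\perp$ by (K1). Apply Lemma 2.1, and let $U_1$ consist of the vectors $Z$, padded with zeros. □

As a small example, let $K$ consist of the polynomials of degree at most three that are nonnegative on $[0,1]$. The problem
$$\min x_1\quad\text{s.t.}\quad x_1t^2+x_2t^3\in K$$
has value zero. In $\mathbf{DP}(1,m_0)$, each $U_m$ vanishes on $t^3$ and is therefore a multiple of evaluation at $0$. Hence $\langle Y,tg\rangle=\int g\,d\mu$ for all quadratics $g$ and some nonnegative measure $\mu$ on $[0,1]$. The constraints $\int t\,d\mu=1$ and $\int t^2\,d\mu=0$ are incompatible. The dual is thus infeasible for every $m_0$.

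## 4. A Characterization of the Cones for Which the Duals Are Strong

Let $F$ be a face of $K$. A vector $Y\in F^*$ is a *facet normal* of $F$ if $\dim(F\cap Y^\perp)=\dim F-1$. Let $\mathcal N(F)$ be the set of finite sums of facet normals, including zero.

**Theorem 4.1.** *Let $K$ be a closed convex cone and $k\ge1$. Degree $k$ suffices for $K$ if and only if every face $F$ satisfies both conditions below:*

**(C1)** *the cone $F^{[k]}+\operatorname{span}F$ is polyhedral;*

**(C2)** *$F^*=(F^{[k-1]})^*+F^\perp+\mathcal N(F)$.*

For $k=1$, condition (C2) reads $F^*=K^*+F^\perp+\mathcal N(F)$. This is niceness with facet normals added.

Call $Y\in F^*\setminus F^\perp$ *extreme* if it generates an extreme ray of the closed pointed cone $F^*/F^\perp$. Modulo $F^\perp$, every element of $F^*$ is a finite sum of extreme vectors. Call an extreme vector *hidden* if it does not belong to $(F^{[k-1]})^*+F^\perp$. Then (C2) says exactly that every hidden vector is a facet normal.

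**Lemma 4.2.** *Let $Y$ be extreme for $F$. Then:*

(i) *$\operatorname{lin}(F^*+\mathbb RY)=F^\perp+\mathbb RY$;*

(ii) *$Y$ is hidden if and only if $E_k(F^\perp+\mathbb RY)\supset F$.*

*Proof.* (i) Let $Z=Y'+aY$ and $-Z=Y''+bY$ with $Y',Y''\in F^*$. Then $Y'+Y''=-(a+b)Y$. If $a+b<0$, extremality gives $Y'\in F^\perp+\mathbb RY$. Otherwise $Y'\in\operatorname{lin}F^*=F^\perp$. The reverse inclusion is clear.

(ii) Suppose that $U\in\mathrm{FR}_k(K)$ has entries in $F^\perp+\mathbb RY$ and $\mathcal F(U)\not\supset F$. Let $U_i$ be its first entry outside $F^\perp$. By (2.1), $U_i\in(F^{[k-1]})^*\subset F^*$. Hence $U_i$ is a positive multiple of $Y$ modulo $F^\perp$, and $Y$ is not hidden.

Conversely, suppose that $Y+V\in(F^{[k-1]})^*$ with $V\in F^\perp$. Write $F^{[k-1]}=\mathcal F(U')$, where $U'$ has $k-1$ entries in $F^\perp$. Then $(U',Y+V)\in\mathrm{FR}_k(K)$ has entries in $F^\perp+\mathbb RY$ and does not vanish on $F$. □

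*Proof of Theorem 4.1.* We use statement (d) of Theorem 3.3.

*Necessity of (C1).* Put $H=F^{[k]}$ and $V=\operatorname{span}H\cap F^\perp$. Let $C$ be the orthogonal projection of $H$ onto $V$, so that $H+\operatorname{span}F=C+\operatorname{span}F$.

Take a subspace $L_0\subset V$ and put $L=L_0+\operatorname{span}F$. Then $K\cap L=H\cap L\supset F$. The limit $M$ in (3.2) lies in $F^\perp$, so $E_k(M)\supset H$. Therefore
$$(H\cap L)^*=G(L)\subset H^*+L^\perp.$$
If $Y\in V$ is nonnegative on $C\cap L_0$, it is nonnegative on $H\cap L$. Thus $Y=Y'+Y''$ with $Y'\in H^*$ and $Y''\in L^\perp$. Both $Y$ and $Y''$ vanish on $F$, so $Y'$ does too. Projecting onto $V$, we obtain
$$(C\cap L_0)^*=C^*+L_0^\perp,\tag{4.1}$$
with duals and complements taken in $V$.

The left side of (4.1) is closed for every $L_0$. By (K2), $C^*$ is polyhedral, and hence so is $\operatorname{cl}C$.

Suppose that $D\in\operatorname{cl}C\setminus C$, and take $L_0=\mathbb RD$. Then $-D$ belongs to the left side of (4.1), whereas every element of the right side is nonnegative on $D$. This is impossible. So $C$ is closed, and (C1) holds.

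*Necessity of (C2).* Let $Y$ be hidden and put $L=\operatorname{span}F\cap Y^\perp$, so that $M_1=F^\perp+\mathbb RY$. Lemma 4.2(ii) gives $G_1\subset F^*+\mathbb RY$, and Lemma 4.2(i) then gives $M_2=M_1$. Thus
$$L^\perp=M=\operatorname{lin}G(L)=(K\cap L)^\perp.$$
Hence $K\cap L=F\cap Y^\perp$ spans $L$, and $Y$ is a facet normal.

*Sufficiency.* Assume (C1) and (C2). We first prove that
$$F^*=(F^{[k]})^*+F^\perp\quad\text{for every face }F.\tag{4.2}$$
It is enough to show that every extreme $Y$ lies in the right side. If $Y$ is not hidden, this follows from $F^{[k]}\subset F^{[k-1]}$.

If $Y$ is hidden, then $F_1=F\cap Y^\perp$ is a facet of $F$, so $F_1^\perp=F^\perp+\mathbb RY$. Lemma 4.2(ii) gives $F_1^{[k]}\supset F$, whence $F_1^{[k]}=F^{[k]}$. By (C1), the cone $P=F^{[k]}+\operatorname{span}F_1$ is polyhedral. The vector $Y$ is nonnegative on $P\cap\operatorname{span}F=F+\operatorname{span}F_1$. By (K1), $Y\in P^*+F^\perp$, which proves (4.2).

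Now fix $L$, take $M$ and $G$ from (3.2), and put $E=E_k(M)$. Choose a face $F$ of least dimension with
$$F\subset E,\qquad F^\perp\subset M.$$
Such faces exist, since $E$ is one. From $F^\perp\subset M\subset(K\cap L)^\perp$ we get $K\cap L\subset F$ and $E\subset F^{[k]}$. Therefore (4.2) gives $F^*\subset E^*+M\subset G$.

Suppose that $L$ misses $\operatorname{ri}F$. By (K1), there is $Y_0\in(F^*\cap L^\perp)\setminus F^\perp$. Choose an extreme $Y$ with $Y_0-Y\in F^*$. Both $Y$ and $Y_0-Y$ lie in $G$ and their sum lies in $M$, so $Y\in M$. Consequently,
$$E_k(F^\perp+\mathbb RY)\supset E\supset F.$$
By Lemma 4.2(ii), $Y$ is hidden, and by (C2) it is a facet normal. The facet $F\cap Y^\perp$ has orthogonal complement $F^\perp+\mathbb RY\subset M$. This contradicts the choice of $F$.

Hence $L$ meets $\operatorname{ri}F$, and $(K\cap L)^*=F^*+L^\perp\subset G$. □

**Corollary 4.3.** *Degree one suffices for every nice cone. For a facially exposed cone, it suffices only if the cone is nice.*

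*Proof.* Let $K$ be facially exposed. Then $F^{[1]}=F$, so (C1) holds. A vector of $K^*$ exposing a facet of $F$ is, modulo $F^\perp$, a positive multiple of any normal of that facet. Thus $\mathcal N(F)\subset K^*+F^\perp$, and (C2) is equivalent to niceness. Now use (K3). □

In particular, (**DP**) fails for some problem over Roshchina's facially exposed cone that is not nice [20]. The next consequence of (C1) is our tool for lower bounds.

**Corollary 4.4.** *Suppose that degree $k$ suffices for $K$, and let $F$ be a face. If $D_0\in F$ and $D_0+\varepsilon D_1+\varepsilon^2D_2\in F^{[k]}$ for all small $|\varepsilon|$, then $D_1\in\operatorname{span}F$.*

*Proof.* The cone $F^{[k]}+\operatorname{span}F$ is closed, so it contains $\pm D_1$. Write $\pm D_1=H_\pm+V_\pm$ with $H_\pm\in F^{[k]}$ and $V_\pm\in\operatorname{span}F$. Then $H_++H_-\in K\cap\operatorname{span}F=F$, so $H_+\in F$. □

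## 5. Applications to Copositive and Completely Positive Cones

For a proper (closed, convex, pointed and full-dimensional) cone $\mathcal C\subset\mathbb R^p$, let $\mathcal{COP}(\mathcal C)$ be the cone of quadratic forms nonnegative on $\mathcal C$. Non-exposed rays of these cones were found in [21] for symmetric $\mathcal C$. The next result is a converse to the strong duality theorem of [1].

**Theorem 5.1.** *For a proper cone $\mathcal C$, degree one suffices for $\mathcal{COP}(\mathcal C)$ if and only if $\mathcal C$ is polyhedral.*

*Proof.* If $\mathcal C=B\mathbb R^q_+$, then $\mathcal{COP}(\mathcal C)$ is the preimage of $\mathcal{COP}^q$ under $D\mapsto B^\top DB$. Degree one suffices for $\mathcal{COP}^q$ by [1, Theorem 3.2], and hence for the preimage.

Conversely, suppose that degree one suffices for $K=\mathcal{COP}(\mathcal C)$. Let the linear form $\ell$ generate an extreme ray of $\mathcal C^*$, and let $F$ be the face of $K$ with $\ell^2\in\operatorname{ri}F$. The cone $K^*$ consists of sums of evaluations at points of $\mathcal C$. Therefore $F^{[1]}$ consists of the forms in $K$ that vanish on $\mathcal Z=\mathcal C\cap\ker\ell$.

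Let $h$ be a linear form vanishing on $\mathcal Z$. Then $(\ell+\varepsilon h)^2\in F^{[1]}$, so $\ell h\in\operatorname{span}F$ by Corollary 4.4. Hence $\ell(a\ell\pm h)\in K$ for large $a$. As $\ell>0$ on $\operatorname{int}\mathcal C$, we get $a\ell\pm h\in\mathcal C^*$, and extremality gives $h\in\mathbb R\ell$.

Thus the convex cone $\mathcal Z$ spans $\ker\ell$. Every quadratic form vanishing on it is divisible by $\ell$, so $F^{[1]}=\ell\cdot\mathcal C^*$. Since $F^{[1]}+\operatorname{span}F=F^{[1]}+\mathbb R\ell^2$, condition (C1) shows that $\mathcal C^*+\mathbb R\ell$ is polyhedral.

Any nonzero $y\in\mathcal C^*$ has the form $\ell+y'$ with $\ell$ extreme and $y'\in\mathcal C^*$. So the cone $\mathcal C^*+\mathbb Ry=\mathcal C^*+\mathbb R\ell+\mathbb Ry$ of feasible directions at $y$ is finitely generated. It therefore coincides with $\mathcal C^*$ near $y$, and some neighbourhood of $y$ meets no extreme ray other than possibly $\mathbb R_+y$. By compactness of the unit sphere, $\mathcal C^*$ has finitely many extreme rays. □

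The completely positive cone has non-exposed faces for $p\ge5$ [22]. We use a circulant pattern of zeros, of the kind studied in [23].

**Theorem 5.2.** *Degree one suffices for $\mathcal{CP}^p$ if and only if $p\le4$. If degree $k$ suffices for $\mathcal{CP}^p$, then $k\ge\lfloor(p-1)/3\rfloor$.*

*Proof.* For $p\le4$, the cone is the intersection of the semidefinite and nonnegative cones [24]. It is nice, and Corollary 4.3 applies.

Since $\mathcal{CP}^q$ is a linear section of $\mathcal{CP}^p$ for $q\le p$, it remains to show that degree $r-1$ does not suffice for $\mathcal{CP}^q$ when $r\ge2$ and either $q=3r+1$ or $(q,r)=(5,2)$.

Index the coordinates by $\mathbb Z_q$. For a real polynomial $f$ of degree at most $r$, let $\mathbf v_i(f)$ carry its coefficients in positions $i,\dots,i+r$ and zeros elsewhere. Put
$$X_i(f)=\mathbf v_i(f)\mathbf v_i(f)^\top,\qquad\sigma=(1+z)^r,\qquad X=\sum_{i\in\mathbb Z_q}X_i(\sigma).$$
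Let $F$ be the smallest face containing $X$.

*Step 1: $F$ is generated by the matrices $X_i(\sigma)$.* Let $X=\sum_a\mathbf u_a\mathbf u_a^\top$ with $\mathbf u_a\ge0$. We claim that each $\mathbf u_a$ is supported on at most $r+1$ consecutive positions.

For $q=3r+1$, any two indices in its support have cyclic distance at most $r$. Place one at $0$ and represent the others in $[-r,r]$. A difference between $r+1$ and $2r$ would have cyclic distance greater than $r$, so the claim holds.

For $(q,r)=(5,2)$, use the cyclically invariant Horn form
$$\Big(\sum_it_i\Big)^2-4\sum_it_it_{i+1}=(t_1-t_2+t_3-t_4+t_5)^2+4t_2t_5+4t_1(t_4-t_5).$$
Rotate a vector $\mathbf t\ge0$ so that $t_5$ is smallest. The identity shows that the form is nonnegative and that, at a zero, $t_5=0$ and $t_1t_4=0$. The form vanishes at every $\mathbf v_i(\sigma)$, hence at every $\mathbf u_a$. The claim follows.

Write $\mathbf u_a=\mathbf v_{i_a}(f_a)$. Since $q\ge2r+1$, summing the entries of $X$ along cyclic diagonals gives
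$$\sum_a|f_a(z)|^2=q\,|1+z|^{2r}\qquad(|z|=1).$$
Each $f_a$ therefore vanishes to order $r$ at $-1$ and is a multiple of $\sigma$. Every element of $F$ has a positive multiple that is a summand of $X$, so Step 1 follows.

*Step 2: for $0\le j\le r-1$, the face $F^{[j]}$ contains $X_i((1+z)^jg)$ for all $i$ and all $g$ of degree at most $r-j$ with nonnegative coefficients.* This is clear for $j=0$. Assume it for some $j<r-1$, and let $U\in(F^{[j]})^*\cap F^\perp$. By (2.1), it is enough to show that every such $U$ annihilates the matrices listed for $j+1$.

The quadratic forms
$$\phi_i(g)=\langle U,X_i((1+z)^jg)\rangle$$
are nonnegative on the orthant and vanish at its interior point $(1+z)^{r-j}$. They are therefore positive semidefinite. Their sum has a Toeplitz matrix, because $\mathbf v_i(zf)=\mathbf v_{i+1}(f)$ when $\deg f<r$.

By the Carathéodory–Toeplitz theorem, $\sum_i\phi_i(g)=\int|g|^2\,d\mu$ for a nonnegative measure $\mu$ on the unit circle. Taking $g=(1+z)^{r-j}$ shows that $\mu$ is supported at $-1$. Thus every $\phi_i$ vanishes on the multiples of $1+z$, as required.

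*Step 3.* Put $\lambda=(1+z)^{r-1}(1-z)$. By Step 2, $X_0(\sigma+\varepsilon\lambda)\in F^{[r-1]}$ for $|\varepsilon|<1$. If degree $r-1$ sufficed, Corollary 4.4 and Step 1 would give
$$\mathbf v_0(\sigma)\mathbf v_0(\lambda)^\top+\mathbf v_0(\lambda)\mathbf v_0(\sigma)^\top=\sum_i\alpha_iX_i(\sigma).$$
The entry $(i,i+r)$ is zero on the left and $\alpha_i$ on the right, so all $\alpha_i$ vanish. But the entry $(0,0)$ on the left is $2$, a contradiction. □

**Theorem 5.3.** *Let $K$ be the cone of forms of degree $d\ge2$ that are nonnegative on $\mathbb R^p_+$, where $p\ge2$. If degree $k$ suffices for $K$, then $k\ge d-1$. For $p=2$, degree $d-1$ suffices.*

*Proof.* Binary forms give a linear section, so we may take $p=2$. Identify $K$ with the cone $K_d$ of polynomials of degree at most $d$ that are nonnegative on $[0,1]$. Its dimension is $d+1$, so Proposition 3.4 proves the last statement.

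Consider the face $F=\mathbb R_+t^d$. A functional nonnegative on $t^jK_{d-j}$, where $j<d$, acts there as $t^jg\mapsto\int g\,d\mu$ with $\mu\ge0$. If it vanishes on $t^d$, then $\mu$ is supported at $0$. By induction and (2.1), $F^{[j]}\supset t^jK_{d-j}$.

For $k\le d-2$, the curve $t^{d-2}(t+\varepsilon)^2$ therefore lies in $F^{[k]}$. Since $t^{d-1}\notin\operatorname{span}F$, Corollary 4.4 shows that degree $k$ does not suffice. □

Thus every increase of the degree enlarges the class of admissible cones.

## 6. Reduction to Degree One by Lifting

The obstructions of Section 5 can be removed by reformulating the primal problem. Let $K$ be pointed; any problem can be reduced to this case by factoring out $\operatorname{lin}K$. Since $K^*$ contains a basis, we may choose coordinates in which $K\subset\mathbb R^N_+$. Define a closed convex cone of symmetric matrices and a linear map by
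$$\widetilde K=\{X\succeq0:\ X\mathbf e_l\in K,\ l=1,\dots,N\},\qquad\pi(X)=X\mathbf e.$$
Then $\pi(\widetilde K)=K$, because a nonzero $D\in K$ is the image of $DD^\top/\mathbf e^\top D$. The matrices $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ span $\ker\pi$. Hence (**P**) is equivalent to
$$\widetilde{\mathbf P}:\qquad\min_{\mathbf x,\mathbf y}\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad\operatorname{Diag}(\mathcal A(\mathbf x))+\sum_{i<j}y_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\in\widetilde K.$$

**Theorem 6.1.** *Let $K\subset\mathbb R^N_+$ be a closed convex cone and $m_0\ge1$. A sequence $(Y_1,\dots,Y_{m_0+1})$ belongs to $\mathrm{FR}_{m_0+1}(K)$ if and only if there are pairs $(U_m,W_m)\in\mathrm{FR}_2(\widetilde K)$ such that, with $W_0=0$,*
$$\pi^*Y_m=U_m+W_{m-1}\quad(m=1,\dots,m_0),\qquad\pi^*Y_{m_0+1}=W_{m_0}.\tag{6.1}$$
*Consequently, if (**P**) is consistent and $m_0\ge N-2$, then the dual $\mathbf{DP}(1,m_0)$ of $(\widetilde{\mathbf P})$ is strong.*

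*Proof.* Put $F_m=K\cap Y_1^\perp\cap\dots\cap Y_m^\perp$.

Assume (6.1). Let $D\in F_{m-1}$ and choose $X\in\widetilde K$ with $\pi(X)=D$. As in Lemma 3.1, we obtain successively $\langle U_i,X\rangle=0$ and $\langle W_i,X\rangle\ge0$ for $i<m$. Hence $\langle Y_m,D\rangle\ge0$, as required.

Conversely, assume that $Y_m\in F_{m-1}^*$ for all $m$. Choose $\varepsilon>0$ with $\varepsilon\|Y_m\|_\infty\le1$ for all $m$, put
$$U_1=\pi^*Y_1,\qquad U_m=\varepsilon\sum_{i=1}^mY_iY_i^\top\quad(2\le m\le m_0),$$
and define $W_m$ by (6.1).

Each $U_m$ belongs to $\widetilde K^*$ and exposes the face of matrices whose columns lie in $F_m$. For $m=1$, this follows from $\langle U_1,X\rangle=\sum_l\langle Y_1,X\mathbf e_l\rangle$. For $m\ge2$, it follows because $Y_i^\top XY_i=0$ is equivalent to $XY_i=0$ when $X\succeq0$.

Let $X\in\widetilde K$ have its columns in $F_{m-1}$, where $2\le m\le m_0$. Then
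$$\langle W_{m-1},X\rangle=\langle Y_m,X\mathbf e\rangle-\varepsilon Y_m^\top XY_m=\sum_l\big(1-\varepsilon(Y_m)_l\big)\langle Y_m,X\mathbf e_l\rangle\ge0.$$
Similarly, $\langle W_{m_0},X\rangle\ge0$ when the columns lie in $F_{m_0}$. Thus all pairs $(U_m,W_m)$ belong to $\mathrm{FR}_2(\widetilde K)$.

The linear constraints of $\mathbf{DP}(1,m_0)$ for $(\widetilde{\mathbf P})$ say exactly that (6.1) holds with $Y_1,\dots,Y_{m_0}\in L^\perp$ and $\langle Y_{m_0+1},A_s\rangle=c_s$. Its objective is $-\langle Y_{m_0+1},A_0\rangle$. It therefore attains the same values as $\mathbf{DP}(m_0,1)$ for (**P**), and Proposition 3.4 applies. □

The cone $\widetilde K$ does not depend on the problem data. The theorem concerns the problems $(\widetilde{\mathbf P})$ only, and does not assert that degree one suffices for every problem over $\widetilde K$. Nor does it assert that membership in $\mathrm{FR}_2(\widetilde K)$ is easy to test.

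## 7. An Explicit Description of the Copositive Facial Reduction Cones

For the copositive cone, multipliers of every degree can be described by completely positive constraints. Identify the symmetric matrices of order $p$ isometrically with $\mathbb R^N$, where $N=p(p+1)/2$. For a subspace $M$, define the convex cone
$$\mathcal G(M)=\mathcal{CP}^p+M+\left\{W+W^\top:\ \begin{pmatrix}U&W\\W^\top&R\end{pmatrix}\in\mathcal{CP}^{2p}\text{ for some }R\text{ and some }U\in M\right\}.$$
The block constraint comes from [11, 12]. The next lemma recasts the regularization argument of those papers, and we include its proof.

**Lemma 7.1.** *We have $\mathcal G(M)\subset(\mathcal{COP}^p\cap M^\perp)^*$, with equality if $\operatorname{lin}\mathcal G(M)=M$.*

*Proof.* The block constraint gives $U=\sum_a\tau_a\tau_a^\top$ and $W=\sum_a\tau_a\lambda_a^\top$ with $\tau_a,\lambda_a\ge0$. If $D$ is copositive and $\langle D,U\rangle=0$, each $\tau_a$ minimizes $\mathbf t^\top D\mathbf t$ on the orthant. Hence $D\tau_a\ge0$, which proves the inclusion.

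Assume that $\operatorname{lin}\mathcal G(M)=M$. Let $T$ be the standard simplex and put $T_0=\{\tau\in T:\tau\tau^\top\in M\}$. For $\tau\in T_0$, the matrices $S_i(\tau)=\tau\mathbf e_i^\top+\mathbf e_i\tau^\top$ lie in $\mathcal G(M)$, and $\sum_i\tau_iS_i(\tau)\in M$. Hence $S_i(\tau)\in M$ whenever $\tau_i>0$. It follows that $T_0$ is the union, over index sets $I$, of the polytopes
$$\{\tau\in T:\ \operatorname{supp}\tau\subset I,\ S_i(\tau)\in M\ \ \forall i\in I\}.$$
Thus $P=\{D\in M^\perp:D\tau\ge0\ \ \forall\tau\in T_0\}$ is polyhedral, and $P^*\subset\mathcal G(M)$.

Let $\Omega$ be the union of the faces of $T$ that miss $T_0$, and put $C=\{D:\mathbf t^\top D\mathbf t\ge0\ \ \forall\mathbf t\in\Omega\}$. The compact set $\operatorname{conv}\{\mathbf t\mathbf t^\top:\mathbf t\in\Omega\}$ misses $-P^*$, since otherwise some $\mathbf t\mathbf t^\top$ with $\mathbf t\in\Omega$ would lie in $\operatorname{lin}\mathcal G(M)=M$. By strict separation, $P$ meets $\operatorname{int}C$; this is trivial if $\Omega$ is empty. Therefore
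$$(P\cap C)^*=P^*+C^*\subset P^*+\mathcal{CP}^p\subset\mathcal G(M).$$

It remains to show that each $D\in P\cap C$ is copositive. If $\mathbf t\in T\setminus\Omega$, we can write $\mathbf t=\mathbf s+\alpha\tau$ with $\tau\in T_0$, $\alpha>0$, and $\mathbf s\ge0$ of smaller support. Then
$$\mathbf t^\top D\mathbf t=\mathbf s^\top D\mathbf s+\alpha(2\mathbf s+\alpha\tau)^\top D\tau\ge\mathbf s^\top D\mathbf s.$$
Induction on the size of the support completes the proof. □

To make the subspace a variable, let $Q\succeq0$ have order $N$ and write $\mathcal G[Q]=\mathcal G(\operatorname{range}Q)$. Let $B$ be the $N\times2$ matrix whose columns represent $U$ and $V$. As in [3], the conditions $Q\succeq0$ and $U,V\in\operatorname{range}Q$ hold exactly when
$$\begin{pmatrix}Q&B\\B^\top&\beta I_2\end{pmatrix}\succeq0\quad\text{for some }\beta.$$
So $Y\in\mathcal G[Q]$ is a linear conic system jointly in $Y$, $Q$ and auxiliary variables. It has completely positive blocks of orders $p$ and $2p$ and a semidefinite block of order $N+2$.

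**Theorem 7.2.** *A sequence $(Y_1,\dots,Y_k)$ belongs to $\mathrm{FR}_k(\mathcal{COP}^p)$ if and only if there are matrices $Q_{j,l}\succeq0$ of order $N$, for $1\le j<k$ and $0\le l\le N$, such that, with $Q_{0,N}=0$,*
$$Y_j\pm Q_{j,0}\mathbf e_i\in\mathcal G[Q_{j-1,N}],\tag{7.1}$$
$$\pm Q_{j,l}\mathbf e_i\in\mathcal G[Q_{j,l-1}],\tag{7.2}$$
$$Y_k\in\mathcal G[Q_{k-1,N}]\tag{7.3}$$
*for both signs, all $1\le j<k$ and all $1\le i,l\le N$. Consequently, $\mathrm{FR}_k(\mathcal{COP}^p)$ is a linear image of a linear section of $\mathcal{CP}^q$ with $q=O(kp^6)$.*

*Proof.* Put $F_j=\mathcal{COP}^p\cap Y_1^\perp\cap\dots\cap Y_j^\perp$.

Assume (7.1)–(7.3). Suppose that $\operatorname{range}Q_{j-1,N}\subset F_{j-1}^\perp$, which holds for $j=1$. By Lemma 7.1, $\mathcal G[Q_{j-1,N}]\subset F_{j-1}^*$. Averaging the two signs in (7.1), or using (7.3) when $j=k$, gives $Y_j\in F_{j-1}^*$.

For $j<k$, the matrix $Y_j$ vanishes on $F_j$, so (7.1) also shows that the columns of $Q_{j,0}$ lie in $F_j^\perp$. By (7.2) and Lemma 7.1, the same holds successively for $Q_{j,1},\dots,Q_{j,N}$. This completes the induction.

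Conversely, let $(Y_1,\dots,Y_k)\in\mathrm{FR}_k(\mathcal{COP}^p)$. We construct the matrices so that $\mathcal G[Q_{j,N}]=F_j^*$. For $j=0$, this holds because $\mathcal G[0]=\mathcal{CP}^p$.

For $j\ge1$, let $\mathbf y\in\mathbb R^N$ represent $Y_j$, and let $\Pi$ be the orthogonal projector onto $F_{j-1}^\perp$. Put
$$Q_{j,0}=\Pi+\varepsilon\mathbf y\mathbf y^\top,\qquad\varepsilon>0,\quad\varepsilon\|\mathbf y\|_\infty\le1.$$
The left sides of (7.1) lie in $\mathbb R_+Y_j+F_{j-1}^\perp\subset F_{j-1}^*$, so (7.1) holds. The range of $Q_{j,0}$ is $M_0=F_{j-1}^\perp+\mathbb RY_j$, and $\mathcal{COP}^p\cap M_0^\perp=F_j$.

Define $M_l=\operatorname{lin}\mathcal G(M_{l-1})$ and let $Q_{j,l}$ be the orthogonal projector onto $M_l$. Then (7.2) holds. These subspaces increase and, by Lemma 7.1, remain in $F_j^\perp$. Hence $\mathcal{COP}^p\cap M_l^\perp=F_j$ for all $l$. There are at most $N$ strict increases, so $\operatorname{lin}\mathcal G(M_N)=M_N$. Lemma 7.1 now gives $\mathcal G[Q_{j,N}]=F_j^*$. For $j=k-1$, this yields (7.3).

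The system has $2N(N+1)(k-1)+1$ memberships. A semidefinite cone of order $r$ is the image of $\mathcal{CP}^{2r}$ under $X\mapsto(I,-I)X(I,-I)^\top$. Placing all blocks on the diagonal of one matrix gives total order $O(kN^3)=O(kp^6)$. □

**Corollary 7.3.** *For a copositive problem, the feasible set of $\mathbf{DP}(k,m_0)$ is a projection of the feasible set of an explicit completely positive problem of size polynomial in $n,p,k,m_0$. This applies in particular to the duals (**DP**) and (**FDP**) of [1].*

*Proof.* Apply Theorem 7.2 to each multiplier constraint. □

## 8. Conclusions

Two conditions on the faces of a closed convex cone decide whether polynomial multipliers of a given degree suffice for strong duality. They show that the finitely many linear inequalities used to regularize copositive problems reflect a necessary polyhedral structure. Degree one fails for copositivity on nonpolyhedral proper cones, for copositive forms of degree at least three in two or more variables, and for completely positive matrices of order at least five. In each of these cases, the lift of Section 6 restores a strong dual of degree one. For copositive matrices, multipliers of all degrees have explicit descriptions of polynomial size.

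We do not claim that the linear lower bound in Theorem 5.2, the dimension of the lift, or the order $O(kp^6)$ is optimal.
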